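\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Hk}{\mathbf H}
\newcommand{\Tp}{\mathbf T}
\newcommand{\D}{\mathcal D}
\newcommand{\Sp}{\mathcal S}

\title{Sharp Almost Sure Regret for a Self-Tuning OBF-ARX Filter via Hankel Singular Values}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
This paper studies online output prediction for an unknown linear system with $m$ inputs, $p$ outputs and finite or infinite order, possibly under feedback. An ARX filter built on fixed Orthogonal Basis Functions (OBFs) is known to match the Kalman Filter (KF) up to an average regret of $O(N^{-0.5+\epsilon})$ plus a bias that does not vanish. We construct an OBF-ARX filter that chooses its own bases, and prove that its cumulative regret is almost surely at most $\sigma^2(2p+m)\sum_k\log_+(N^{1+\epsilon}s_k^2)+O(1)$ for every $\epsilon>0$. Here $s_k$ are the Hankel singular values of the KF and $\sigma^2$ is the innovation variance. Neither is known to the filter. Then, for every admissible sequence $(s_k)$, we prove an almost sure lower bound for all predictors, given by the same sum with $N^{1-\epsilon}$ in place of $N^{1+\epsilon}$. One filter therefore attains the optimal leading constant at each rate $(\log N)^{\gamma}$, $\gamma\ge1$. For exponentially stable KFs, $N^{o(1)}$ operations per step suffice.
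\end{abstract}

\section{Introduction}
Predicting the output of an unknown system from its past is a basic task in data-driven control. With a known linear model the task is solved by the Kalman Filter (KF). An online predictor is therefore judged by its average regret $\mathcal R_N$, its mean squared distance from the KF over $N$ steps.

One line of work regresses the output on a growing number of features of the past and bounds $N\mathcal R_N$ by a power of $\log N$~\cite{tsiamis,ghai,slip}. Recent bounds are $O(\log^3N)$ by Qian and Zheng~\cite{qian} and $O(\log^4N)$ for a gradient method by Ye et al.~\cite{ye}. Goldenshluger and Zeevi~\cite{gz} bound the risk of long autoregressions through the decay of their coefficients. Exact constants are classical for finitely parametrized models. Under regularity conditions, each parameter costs $\sigma^2\log N$ in linear regression~\cite{wei} and in ARMA(X) models of known orders~\cite{laiying,gerencser}, and Rissanen~\cite{rissanen} showed that this cost is unavoidable. Counting parameters, however, says nothing about a system of infinite order, and gives no bound that is uniform over its discretizations.

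A second line of work expands the predictor in Orthogonal Basis Functions (OBFs)~\cite{obf}. For the OBF-ARX filter with $\check q$ fixed bases and a system of finite order, the main theorem of Li, Lu and Mo~\cite{source} gives
\begin{equation}\label{eq:source}
\mathcal R_N\le\bar\alpha\,\tau(\boldsymbol\lambda,\boldsymbol\mu)^{\check q}+O(N^{-0.5+\epsilon})\quad a.s.,
\end{equation}
where $\tau<1$ measures the mismatch between the poles $\boldsymbol\lambda$ of the KF and the poles $\boldsymbol\mu$ of the bases. They leave the choice of $\boldsymbol\mu$ open. Their sequel with Chen~\cite{sequel} finds fixed poles with the best worst-case decay of the identification bias. Tiels and Schoukens~\cite{tiels} instead estimate the poles, for a known order, and show that repeating them in the basis makes the bias of higher order. These results leave the following question:

\emph{What is the smallest regret attainable without knowledge of the poles or the order, and can an OBF-ARX filter attain it?}

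We answer it in terms of the Hankel singular values $s_1\ge s_2\ge\cdots$ of the KF. Let
\begin{equation}\label{eq:D}
\D(x)=\sum_{k\ge1}\log_+(xs_k^2).
\end{equation}
Our contributions are the following:
\begin{itemize}
\item We construct a self-tuning OBF-ARX filter with $N\mathcal R_N\le\sigma^2(2p+m)\D(N^{1+\epsilon})+O(1)$ almost surely, where the $O(1)$ term is bounded in probability uniformly in the order. For order $n$, this removes the bias in~\eqref{eq:source} and replaces $N^{-0.5+\epsilon}$ by $(1+o(1))\sigma^2n(2p+m)(\log N)/N$.
\item For every admissible sequence of Hankel singular values, we prove that no predictor can beat $\sigma^2(2p+m)\D(N^{1-\epsilon})$ on the class of systems that the sequence dominates.
\item We deduce the exact optimal constant when $s_k$ decays like $\exp(-\eta k^\alpha)$, for any $\alpha>0$, and a cumulative regret of $O(\log^{3/2}N)$ for planar diffusions.
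\end{itemize}

Several ingredients are borrowed. Reducing a high-order estimate is an established method of identification~\cite{wahlberg,sarkar,he}, and the repetition of estimated poles comes from~\cite{tiels}. We combine filters by the Prod rule~\cite{prod}, analyze least squares in the manner of~\cite{wei}, and follow the scheme of~\cite{rissanen} for the lower bound. The new steps are a bias bound that needs no gap between singular values (Theorem~\ref{thm:bias}), and a volume estimate that stays sharp as the number of modes grows (Appendix~\ref{app:lower}).

\subsubsection*{Paper Structure}
Section~\ref{sec:pre} collects facts on Hankel operators and OBFs. Section~\ref{sec:main} presents the filter and both bounds, Section~\ref{sec:ex} applies them to diffusions, and Section~\ref{sec:con} concludes. The appendices contain the proofs.

\subsubsection*{Notations}
We write $\log_+x=\max\{\log x,0\}$, $\tilde p=p+m$ and $\kappa=2p+m$. The space $\mathcal H_2$ consists of the series $X(z)=\sum_{i\ge1}X_iz^{-i}$ with $X_i\in\mathbb R^{p\times\tilde p}$ and $\|X\|^2=\sum_i\|X_i\|_{\rm F}^2<\infty$. The $\mathcal H_\infty$ norm is $\|X\|_\infty$ and the McMillan degree is $\deg X$. For vectors, matrices and operators, $\|\cdot\|$ is the $2$-norm. The truncation of $X$ to lags $1,\dots,L$ is $X^L$. It acts on vectors in $\mathbb R^{\tilde pL}$ as the matrix $[X_1\ \cdots\ X_L]$.

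\section{Preliminary}\label{sec:pre}
The Hankel operator of $X$ is $\Hk(X)=[X_{i+k-1}]_{i,k\ge1}$, and its singular values are $s_k(X)$. Its rank is $\deg X$, so $\deg X^L\le pL$. We will use
\[
\|\Hk(X)\|\le\|X\|_\infty\le\sum_i\|X_i\|,\qquad\|X\|\le\sqrt p\,\|X\|_\infty .
\]

\begin{lemma}[Balanced truncation~\cite{pernebo,hp}]\label{lem:bt}
Let $X\in\mathcal H_2$ be rational and $x>0$. In a balanced realization of $X$, keep the states with $s_k(X)>x$. The result $\bar X\in\mathcal H_2$, called the balanced truncation at level $x$, is stable and satisfies $\|X-\bar X\|_\infty\le2\sum_{k:s_k(X)\le x}s_k(X)$.
\end{lemma}

We next recall how a stable rational $\bar G\in\mathcal H_2$ generates OBFs~\cite{obf}. Take a minimal realization $(A,B,C)$ with $A^\top A+C^\top C=I$, and complete it to an orthogonal matrix $\left[\begin{smallmatrix}A&B'\\C&D'\end{smallmatrix}\right]$. Then $U(z)=D'+C(zI-A)^{-1}B'$ is a $p\times p$ inner function. Its block lower triangular Toeplitz operator $\Tp_U$ is an isometry onto the orthogonal complement of the range of $\Hk(\bar G)$. The same construction applied to $\bar G^\top$, with a realization $(A_W,B_W,C_W)$, gives a $\tilde p\times\tilde p$ inner function $W$. If $\bar G=0$, we take $U=I$ and $W=I$.

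For a conjugation-invariant multiset of poles $\mu_1,\dots,\mu_r$ in the open unit disc, let $b(z)=\prod_k(1-\bar\mu_kz)/(z-\mu_k)$. The scalar OBFs $V_1,\dots,V_r$ of $b$ span the strictly proper functions with denominator $\prod_k(z-\mu_k)$. Their matrix combinations form $\mathcal H_2\ominus b\mathcal H_2$. We define the two-sided OBF space
\[
\Sp_b=\mathcal H_2\ominus b\,U\mathcal H_2W^\top .
\]
Removing the three isometric factors one at a time shows that $\Sp_b$ consists of the functions
\[
C(zI-A)^{-1}X'+U(z)X''(zI-A_W^\top)^{-1}C_W^\top+\sum_{k=1}^rV_k(z)U(z)X'''_kW(z)^\top
\]
with constant matrices $X',X'',X'''_k$. Hence
\begin{equation}\label{eq:dim}
\bar G\in\Sp_b,\qquad\dim\Sp_b=\kappa\deg\bar G+p\tilde p\,r .
\end{equation}
For $p=1$, $m=0$ and $b=1$, this is the usual generalized OBF space in which each pole of $\bar G$ is used twice. We write $\Sp_b^L=\{X^L:X\in\Sp_b\}$.

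\section{Main Results}\label{sec:main}
We first state the model, then describe the filter, and finally bound its regret from both sides.

\subsection{Problem Formulation}
Let $\zeta(t)=[u(t)^\top\ y(t)^\top]^\top$, $t\in\mathbb Z$, be adapted to a filtration $(\mathcal F_t)$. We write the system in predictor form,
\begin{equation}\label{eq:sys}
y(t)=\hat y^*(t)+e(t),\qquad\hat y^*(t)=\sum_{i\ge1}G_i\,\zeta(t-i).
\end{equation}
Here $G\in\mathcal H_2$ is the transfer function of the steady-state KF, which need not be rational. Put $s_k=s_k(G)$ and $\phi_L(t)=[\zeta(t-1)^\top\ \cdots\ \zeta(t-L)^\top]^\top$. The following conditions involve unknown constants $\sigma>0$, $\nu\in(2,4]$, $a\in(0,1]$ and $c\ge2$.

\begin{assumption}[Stability and noise]\label{as:1}
For all $i$ and $t$, we have $\|G_i\|\le c\exp(-i^a/c)$, $\E\|\zeta(t)\|^\nu\le c$, and
\[
\E[e(t)\mid\mathcal F_{t-1}]=0,\qquad\E[e(t)e(t)^\top\mid\mathcal F_{t-1}]\preceq\sigma^2I,\qquad\E[\|e(t)\|^\nu\mid\mathcal F_{t-1}]\le c .
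\]
\end{assumption}

\begin{assumption}[Persistent excitation]\label{as:2}
For $T\ge2$ and $L\le T^{1/c}$, with probability at least $1-c(\log T)^{-2}$,
\begin{equation}\label{eq:pe}
\sum_{L<t\le T}\phi_L(t)\phi_L(t)^\top\succeq c^{-1}L^{-c}\,T\,I .
\end{equation}
\end{assumption}

Any controller that meets these conditions is allowed, linear or not. The next lemma, proved in Appendix~\ref{app:pe}, covers linear loops.

\begin{lemma}\label{lem:pe}
Let $\zeta(t)=\sum_{i\ge0}\Psi_i\xi(t-i)$, where $\sum_i\|\Psi_i\|<\infty$ and the $\xi(t)$ are i.i.d.\ and centered with a finite $\nu$-th moment. Suppose that the spectral density $\Phi$ of $\zeta$ is uniformly positive definite, or is rational with $\det\Phi\not\equiv0$. Then Assumption~\ref{as:2} holds for some $c$.
\end{lemma}

\begin{remark}
The setting of~\cite{source} is a finite-order plant in steady state under a stabilizing linear controller, so $a=1$. The innovation is a martingale difference sequence if the plant noises are Gaussian. It is also one if the plant is stable and its output disturbance is a martingale difference sequence, as assumed in~\cite{source}. We ask for slightly more than is stated there in two respects. We need bounded conditional moments of some order above two, and excitation of every order ($\det\Phi\not\equiv0$) rather than for one fixed basis.
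\end{remark}

\begin{definition}[Average regret~\cite{source}]
For predictions $\check y(t)$ computed from $\zeta(1),\dots,\zeta(t-1)$, let
$\mathcal R_N=\frac1N\sum_{t=1}^N\|\check y(t)-\hat y^*(t)\|^2$.
\end{definition}

\subsection{Self-Tuning OBF-ARX Filter}
Set $\check y(1)=0$. Epoch $j\ge1$ consists of the times $T_j<t\le T_{j+1}$, where
\[
h_j=\lceil\log_2(j+1)\rceil,\quad K_j=2^{h_j^2},\quad M_j=2^{h_j^3},\quad T_1=1,\quad T_{j+1}=M_jT_j,\quad\omega_j=T_j^{-1/2}.
\]
The lag $L_j$ and the largest number $\bar r_j$ of extra poles follow one of two schedules:
\[
\text{full: }\ L_j=\lceil2^{h_j^{3/2}}\rceil,\ \ \bar r_j=pL_j;\qquad\qquad\text{fast: }\ L_j=jh_j^4,\ \ \bar r_j=h_j^5 .
\]
The full schedule is valid for every $a$. The fast one is used only when $a=1$. Within an epoch we drop the index $j$ and write $\phi=\phi_L$. Samples before time $1$ are replaced by zero, which affects finitely many epochs. In each epoch the filter proceeds as follows.
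\begin{enumerate}
\item Compute the pilot estimate with $L$ lags,
\[
\tilde G=\arg\min_{X=X^L}\ \|X\|^2+\sum_{L<t\le T}\|y(t)-X\phi(t)\|^2 .
\]
Let $\bar G$ be its balanced truncation at level $M\omega$, and form $U$ and $W$ from $\bar G$.
\item List the candidate spaces. Each $b$ with $r\le\bar r$ poles on the grid $M^{-5}(\mathbb Z+\mathrm i\mathbb Z)$, including $b=1$, gives the candidate $\Sp_b^L$ with weight $M^{-12r}$. The ARX space $\{X:X=X^L\}$ is one more candidate, with weight $M^{-1}$. Normalize the weights $w_\Sp$ to sum to one.
\item At time $t$, compute for each candidate
\begin{equation}\label{eq:rls}
\check G_\Sp(t)=\arg\min_{X\in\Sp}\ \frac TK\|X-\tilde G\|^2+\sum_{T<s<t}\|y(s)-X\phi(s)\|^2 .
\end{equation}
Put $\check y_\Sp(t)=\check G_\Sp(t)\phi(t)$ and predict $\check y(t)=\sum_\Sp w_\Sp\check y_\Sp(t)$.
\item After observing $y(t)$, put $x_\Sp(t)=h^{-1}(y(t)-\check y(t))^\top(\check y_\Sp(t)-\check y(t))$. If all $|x_\Sp(t)|\le1/2$, multiply each $w_\Sp$ by $1+x_\Sp(t)$. Otherwise leave the weights unchanged.
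\end{enumerate}
Step 4 preserves the sum of the weights, because $\sum_\Sp w_\Sp x_\Sp(t)=0$.

\begin{remark}
The unit disc contains at most $4M^{10}$ grid points. The fast schedule thus has $\exp(O(h^8))$ candidates, each requiring linear algebra of dimension $O(L)$. Time and memory at step $t$ are $\exp(O((\log\log t)^8))=t^{o(1)}$, in real arithmetic with matrix factorizations counted at polynomial cost.
\end{remark}

\subsection{Average Regret Analysis}
Throughout, ``large $j$'' and the symbols $o(\cdot)$ and $O(\cdot)$ are uniform over the systems with given $p,m,\sigma,\nu,a,c$. The definitions give
\begin{equation}\label{eq:scales}
\log T\asymp jh^3,\qquad jL=K^{o(1)},\qquad K=M^{o(1)},\qquad M=T^{o(1)},\qquad\sum_{i>L}\|G_i\|=O(T^{-10}).
\end{equation}
Let $\chi(x)=\#\{k:s_k>x\}$. The pilot cannot resolve singular values close to the noise level $\omega$. We count them by
\[
r_j=\min\{pL,\ \chi(M^{-3}\omega)-\chi(M^8\omega)\}.
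\]
The first theorem shows that $r_j$ extra poles bring the bias below the noise level at the \emph{end} of the epoch. It is proved in Appendix~\ref{app:bias}.

\begin{theorem}[Approximation bias]\label{thm:bias}
Under Assumption~\ref{as:1}, let $j$ be large and suppose that $\|G-\tilde G\|_\infty\le K\omega$. Then $\deg\bar G\le\chi(\omega)$ and $\|G^L-\bar G\|\le M^2\omega$. Moreover, some $b$ with at most $r_j$ poles, all on the grid, satisfies
\[
\operatorname{dist}(G^L,\Sp_b^L)\le M^{-2}\omega .
\]
\end{theorem}

By~\eqref{eq:dim}, each singular value above the noise level accounts for $\kappa$ coefficients, and each coefficient costs about $\sigma^2\log M$ per epoch. A given singular value contributes to $r_j$ in only a bounded number of epochs, so the extra poles have a cost of lower order. Appendix~\ref{app:upper} makes this count rigorous.

\begin{theorem}[Average regret]\label{thm:upper}
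Let Assumptions~\ref{as:1} and~\ref{as:2} hold, and let $\epsilon,\delta\in(0,1)$. There is a constant $C_*$, depending only on $\epsilon,\delta,p,m,\sigma,\nu,a,c$, such that with probability at least $1-\delta$ the filter satisfies
\begin{equation}\label{eq:upper}
\mathcal R_N\le\frac{\sigma^2(2p+m)\,\D(N^{1+\epsilon})+C_*}{N}\qquad\text{for all }N\ge1 .
\end{equation}
In particular, \eqref{eq:upper} holds almost surely with a finite random $C_*$.
\end{theorem}

We now turn to optimality. Since $s_{pk+1}\le\sum_{i>k}\|G_i\|$, the next theorem applies to the singular values of every nonzero $G$ allowed by Assumption~\ref{as:1}. It is proved in Appendix~\ref{app:lower}.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $\bar s_1\ge\bar s_2\ge\dots\ge0$ satisfy $\bar s_1>0$ and $\bar s_k\le\bar c\exp(-k^{\bar a}/\bar c)$ for some $\bar c>0$ and $\bar a\in(0,1]$. Define $\bar\D$ from $(\bar s_k)$ by~\eqref{eq:D}, and let $\epsilon\in(0,1)$. Consider systems~\eqref{eq:sys} driven by independent white noises $u(t)\sim\mathcal N(0,I)$ and $e(t)\sim\mathcal N(0,\sigma^2I)$. There is a distribution of $G$ with the following properties.
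\begin{enumerate}
\item Every realization has $s_k(G)\le\bar s_k$ for all $k$ and satisfies Assumptions~\ref{as:1} and~\ref{as:2} with common constants. If $\bar a=1$, one can take $a=1$.
\item Every online predictor, even one that knows the distribution, satisfies almost surely
\[
\mathcal R_N\ge\frac{\sigma^2(2p+m)\,\bar\D(N^{1-\epsilon})}{N}\qquad\text{for all large }N .
\]
\end{enumerate}
\end{theorem}

The two bounds together give exact constants.

\begin{corollary}[Optimal constants]\label{cor}
Under Assumptions~\ref{as:1} and~\ref{as:2}, the following hold almost surely.
\begin{enumerate}
\item If $\deg G\le n$, then $\limsup_NN\mathcal R_N/\log N\le\sigma^2n(2p+m)$.
\item If $s_k=O(\exp(-\eta k^\alpha))$ with $\eta,\alpha>0$, then
\[
\limsup_{N\to\infty}\frac{N\mathcal R_N}{(\log N)^{1+1/\alpha}}\le\sigma^2(2p+m)\,\frac{\alpha}{\alpha+1}\,(2\eta)^{-1/\alpha}.
\]
\end{enumerate}
In each case, no predictor achieves a smaller constant on the whole class, even with $\liminf$ in place of $\limsup$.
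\end{corollary}
\begin{proof}
With $n$ nonzero singular values, $\D(x)=n\log x+O(1)$. For $s_k=\exp(-\eta k^\alpha+O(1))$, comparison with $\int_0^\infty(\log x-2\eta v^\alpha)_+\,dv$ gives $\D(x)\sim\frac\alpha{\alpha+1}(2\eta)^{-1/\alpha}(\log x)^{1+1/\alpha}$. Apply Theorems~\ref{thm:upper} and~\ref{thm:lower} and let $\epsilon\downarrow0$.
\end{proof}

\begin{remark}
An expansion in $\check q$ scalar OBFs has degree at most $p\check q$, so its $\mathcal H_\infty$ error bounds $s_{p\check q+1}$ from above. The bound~\eqref{eq:upper} therefore benefits from the best poles for every $\check q$ at once. The lower bound concerns the class $\{s_k\le\bar s_k\}$ with isotropic innovations. No lower bound can hold at one fixed system, where the KF itself has zero regret.
\end{remark}

\section{Application to Diffusion Processes}\label{sec:ex}
The experiments in~\cite{source} use a discretized heat equation. We treat the undiscretized equation analytically. Let $A$ be a self-adjoint operator with an orthonormal eigenbasis and eigenvalues $|\lambda_k|\le\exp(-\eta k^{2/d})$. By Weyl's law, this covers the sampled heat equation on a bounded domain in $\mathbb R^d$ with Dirichlet boundary conditions. Consider the innovation form
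\[
\hat x(t+1)=A\hat x(t)+B_uu(t)+B_ee(t),\qquad y(t)=C\hat x(t)+e(t),
\]
with bounded $B_u,B_e,C$, and suppose that Assumptions~\ref{as:1} and~\ref{as:2} hold. With $X=[X_u\ X_e]=C(zI-A)^{-1}[B_u\ B_e]$, the KF is $G=[G_u\ G_y]=(I+X_e)^{-1}X$.

Keep the first $k$ modes of $X$, together with the first $k$ impulse response coefficients of the remaining modes. The result $X'$ has degree at most $(p+1)k$, and $\|X-X'\|_\infty=O(\exp(-\eta k^{1+2/d}))$. The function $(I+X_e)^{-1}=I-G_y$ is stable. By the small gain theorem, for large $k$ the function $(I+X_e')^{-1}X'$ is stable and approximates $G$ to the same order. Its degree is also at most $(p+1)k$. Hence $s_{(p+1)k+1}=O(\exp(-\eta k^{1+2/d}))$, and Corollary~\ref{cor} yields
\[
\mathcal R_N=O\big(N^{-1}(\log N)^{1+d/(d+2)}\big)\quad a.s.
\]
In the plane this is $O(N^{-1}\log^{3/2}N)$.

\section{Conclusion}\label{sec:con}
The Hankel singular values of the KF determine the optimal regret, including its leading constant, and an OBF-ARX filter with data-driven bases attains it. The filter needs no knowledge of the order, the poles or the noise level. Some limits remain. The moment condition excludes marginally stable plants in open loop, which are treated in~\cite{tsiamis,ghai,qian}. The schedules are designed for asymptotics, and we have not estimated $C_*$ or tested them numerically. A fast implementation for $a<1$, and the case of polynomially decaying impulse responses, are open.

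\appendices
\section{Proof of Lemma~\ref{lem:pe}}\label{app:pe}
We use the von Bahr--Esseen inequality~\cite{vbe}: real martingale differences satisfy $\E|\sum_tm_t|^q\le2\sum_t\E|m_t|^q$ for $1\le q\le2$.

First, $\E\phi_L\phi_L^\top\succeq c_1L^{-c_2}I$ for some $c_1,c_2>0$. This is immediate if $\Phi$ is uniformly positive definite. In the rational case, $\lambda_{\min}(\Phi)\ge\det\Phi/\|\Phi\|^{\tilde p-1}$ is at least a constant times a power of the distance to the finitely many zeros of $\det\Phi$ on the circle. A vector polynomial with $L$ coefficients and unit $L^2$ norm has squared modulus at most $L$. For a small constant $c_3$, half of its mass therefore lies at distance at least $c_3/L$ from these zeros. This proves the claim.

For fixed $i,k$, the centered entries of $\xi(t-i)\xi(t-k)^\top$ are martingale differences in $t$, with moments of order $\nu/2$ bounded uniformly in $i,k$. Their averages over $L<t\le T$ are thus $O(T^{2/\nu-1})$ in $L^1$. Summing against $\|\Psi_i\|\|\Psi_k\|$ shows that the sample covariance of $\phi_L$ is within $O(L^2T^{2/\nu-1})$ of its mean in $L^1$. Markov's inequality gives Assumption~\ref{as:2} for large $c$.\qed

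\section{Proof of Theorem~\ref{thm:bias}}\label{app:bias}
By Weyl's inequality, $s_k(\tilde G)>M\omega$ implies $s_k>\omega$. Hence $\deg\bar G\le\chi(\omega)$. Lemma~\ref{lem:bt} gives $\|G-\bar G\|_\infty\le K\omega+2pLM\omega=M^{1+o(1)}\omega$. Put $\bar H=\Hk(\bar G)$. Let $H$ be obtained from $\Hk(G)$ by deleting the singular values that are at most $M^{-3}\omega$. By~\eqref{eq:scales}, for large $j$,
\begin{equation}\label{eq:close}
\|G^L-\bar G\|\le M^2\omega,\qquad\|H-\bar H\|\le M^2\omega,\qquad\|\Hk(G^L)-H\|\le2M^{-3}\omega .
\end{equation}

\emph{The residual.} The map $JX=UXW^\top$ is an isometry of $\mathcal H_2$. Its adjoint is given by $(J^*X)_i=\sum_{k,l\ge0}U_k^\top X_{i+k+l}W_l$. Consequently
\[
\Hk(J^*X)=\Tp_U^\top\,\Hk(X)\,\Tp_W .
\]
Let $F=J^*G^L$. These formulas show that $F=F^L$ and $J^*\bar G=0$. Hence $\|F\|\le\|G^L-\bar G\|\le M^2\omega$.

\emph{The residual has nearly low degree.} We claim that
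\begin{equation}\label{eq:lowrank}
s_{r_j+1}(F)\le3M^{-3}\omega .
\end{equation}
If $r_j=pL$, the left side is zero. Otherwise let $n_0=\chi(M^8\omega)$. By~\eqref{eq:close}, the first $n_0$ singular values of $\bar H$ are at least $(M^8-M^2)\omega$. Split the domain and the codomain into the span of the first $n_0$ singular vectors of $\bar H$ and its orthogonal complement. Then $\bar H$ is block diagonal, and the blocks of $H$ satisfy
\[
\|H_{12}\|\le M^2\omega,\qquad\|H_{21}\|\le M^2\omega,\qquad\|H_{11}^{-1}\|\le(M^7\omega)^{-1}.
\]
The Schur complement $H_{22}-H_{21}H_{11}^{-1}H_{12}$, read as $H$ if $n_0=0$, has rank $\operatorname{rank}H-n_0=r_j$. It differs from $H_{22}$ by at most $M^{-3}\omega$. The ranges of $\Tp_U$ and $\Tp_W$ are orthogonal to the ranges of $\bar H$ and $\bar H^\top$, respectively. Therefore $\Tp_U^\top H\Tp_W=\Tp_U^\top H_{22}\Tp_W$. The last bound in~\eqref{eq:close} now gives~\eqref{eq:lowrank}.

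\emph{The extra poles.} Let $\bar F$ be the balanced truncation of $F$ at level $3M^{-3}\omega$. Then $\deg\bar F\le r_j$ and $\|F-\bar F\|\le6p^{3/2}LM^{-3}\omega$. Let $b_0$ have as its poles the eigenvalues of a minimal realization of $\bar F$, and write $b_0^*$ for the adjoint of multiplication by $b_0$. Since $\bar F\perp b_0\mathcal H_2$, we have $\|b_0^*F\|\le\|F-\bar F\|$.

Obtain $b$ by rounding the real and imaginary parts of these poles toward zero, onto the grid. This preserves stability and conjugate symmetry. On complex sequences of length $L$, the adjoint of the factor with pole $\mu$ is the contraction $B_\mu=(I-\bar\mu S)^{-1}(S-\mu I)$. Here $S$ is the backward shift, so $S^L=0$. We have
\[
(I-\bar\mu'S)(B_\mu-B_{\mu'})=(\mu'-\mu)I+(\bar\mu-\bar\mu')SB_\mu,\qquad\|(I-\bar\mu'S)^{-1}\|\le L .
\]
Thus $\|B_\mu-B_{\mu'}\|\le2L|\mu-\mu'|$. Changing one factor at a time gives
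\[
\|b^*F\|\le6p^{3/2}LM^{-3}\omega+2\sqrt2\,r_jLM^{-5}\|F\|\le M^{-2}\omega
\]
for large $j$. Finally, $\Sp_b$ is the kernel of the coisometry $b^*J^*$, so $\operatorname{dist}(G^L,\Sp_b)=\|b^*F\|$. Truncation to $L$ lags is a contraction that fixes $G^L$. The same bound therefore holds for $\Sp_b^L$.\qed

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
In this appendix, $C$ denotes constants that depend only on the quantities listed in the theorem and on an auxiliary $\gamma\in(0,1)$. We begin with a uniform version of a standard martingale strong law.

\begin{lemma}\label{lem:mart}
Let the vectors $g_t$ and the matrices $\Gamma_t\succeq0$ be $\mathcal F_{t-1}$-measurable, with $\tr\Gamma_t\le1$. For $\gamma,\delta>0$ there is $C$ such that each of the following holds, simultaneously for all $N$, with probability at least $1-\delta$:
\[
\Big|\sum_{t=1}^Ne(t)^\top g_t\Big|\le\gamma\sum_{t=1}^N\|g_t\|^2+C,\qquad\sum_{t=1}^Ne(t)^\top\Gamma_te(t)\le(1+\gamma)\sigma^2\sum_{t=1}^N\tr\Gamma_t+C .
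\]
\end{lemma}
\begin{proof}
In the first case put $m_t=e(t)^\top g_t$, $v_t=\|g_t\|^2$ and $q=2$. In the second, let $m_t$ be $e(t)^\top\Gamma_te(t)$ minus its conditional mean, which is at most $\sigma^2\tr\Gamma_t$, and put $v_t=\tr\Gamma_t$ and $q=\nu/2$. In both cases $\E[|m_t|^q\mid\mathcal F_{t-1}]\le Cv_t$.

For $x>0$, let $A_t=x+\sum_{s\le t}v_s$ and $Z_N=\sum_{t\le N}m_t/A_t$. The von Bahr--Esseen inequality gives $\E|Z_N|^q\le2C\,\E\sum_tv_tA_t^{-q}\le2Cx^{1-q}/(q-1)$. By Doob's inequality, $\sup_N|Z_N|\le\frac\gamma2\min\{1,\sigma^2\}$ with probability at least $1-\delta$ once $x$ is large. Summation by parts gives $|\sum_{t\le N}m_t|\le2A_N\sup_t|Z_t|$, which proves both claims.
\end{proof}

\emph{Step 1: good events.} In epoch $j$, let $\rho_t=\hat y^*(t)-G^L\phi(t)$. Let $\mathcal E_j$ be the event that~\eqref{eq:pe} and the following bounds hold:
\begin{gather*}
\Big\|\sum_{L<t\le T}e(t)\phi(t)^\top\Big\|_{\rm F}^2\le j^2LT,\qquad\max_{N\le MT}\Big\|\sum_{T<t\le N}e(t)\phi(t)^\top\Big\|_{\rm F}^2\le j^2LMT,\\
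\sum_{L<t\le MT}\|\phi(t)\|^2\le j^2LMT,\qquad\sum_{L<t\le MT}\|\rho_t\|^2\le T^{-2},\\
\max_{T<t\le MT}(1+\|e(t)\|)(1+\|\phi(t)\|)\le\sqrt L\,(j^2MT)^{1/\nu}.
\end{gather*}
Conditioning on $\mathcal F_{t-1}$ shows that $(1+\|e(t)\|)(1+\|\phi(t)\|)$ has $\nu$-th moment $O(L^{\nu/2})$. The inequalities of Markov and Doob, together with~\eqref{eq:scales}, then give $\Pp(\mathcal E_j^c)=O(j^{-2})$.

In Steps 1--3, all estimates are made on $\mathcal E_j$ with $j$ large. The pilot error is
\[
\tilde G-G^L=\Big(-G^L+\sum_{L<t\le T}(e(t)+\rho_t)\phi(t)^\top\Big)\Big(I+\sum_{L<t\le T}\phi(t)\phi(t)^\top\Big)^{-1}.
\]
Therefore
\begin{equation}\label{eq:pilot}
\|\tilde G-G^L\|\le K^{o(1)}\omega,\qquad\|\tilde G-G\|_\infty\le K\omega,
\end{equation}
and Theorem~\ref{thm:bias} applies.

Every candidate contains $\bar G^L$, and $\|\bar G^L-G^L\|\le M^2\omega$. Half the gradient of the objective in~\eqref{eq:rls} at $\bar G^L$ is
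\[
\frac TK(\bar G^L-\tilde G)-\sum_{T<s<t}\big(e(s)+\rho_s+(G^L-\bar G^L)\phi(s)\big)\phi(s)^\top .
\]
Its Frobenius norm is at most $M^{3+o(1)}T\omega$, while half the Hessian is at least $(T/K)I$. Hence $\|\check G_\Sp(t)-G^L\|\le M^4\omega$ for all $\Sp$ and $t$. Since $\nu>2$, we obtain, uniformly over the epoch,
\begin{equation}\label{eq:small}
(1+\|e(t)\|)\max_\Sp\|\check y_\Sp(t)-\hat y^*(t)\|\le T^{1/\nu-1/2+o(1)}=o(1),\qquad\frac KT\|\phi(t)\|^2=o(1).
\end{equation}
In particular, the weights are updated at every step of the epoch.

\emph{Step 2: a reference candidate.} If $r_j\le\bar r_j$, let $\Sp^\circ$ be the first candidate closest to $G^L$ among the $\Sp_b^L$ with at most $r_j$ extra poles. Otherwise let $\Sp^\circ$ be the ARX space. Let $G^\circ$ be the projection of $G^L$ on $\Sp^\circ$. These objects are defined off $\mathcal E_j$ as well, and they are $\mathcal F_T$-measurable.

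The second case occurs only in the fast schedule, and there $r_j>h^5$ gives $L\le jr_j/h$. In both cases, Theorem~\ref{thm:bias}, \eqref{eq:dim} and $h\le j$ give
\begin{equation}\label{eq:dj}
\|G^\circ-G^L\|\le M^{-2}\omega,\qquad d_j:=\dim\Sp^\circ\le\kappa\chi(\omega)+p\tilde p\,jr_j/h .
\end{equation}
The unnormalized weights sum to at most $M^{-1}+\sum_{r\ge0}(4M^{-2})^r\le1+2/M$. The initial weight $\pi_j$ of $\Sp^\circ$ therefore satisfies
\begin{equation}\label{eq:pij}
\log(1/\pi_j)\le12r_j\log M+2/M .
\end{equation}
Put $\beta_t=\hat y^*(t)-G^\circ\phi(t)$. By~\eqref{eq:pilot} and~\eqref{eq:dj},
\begin{equation}\label{eq:beta}
\frac TK\|G^\circ-\tilde G\|^2+\sum_{T<t\le MT}\|\beta_t\|^2\le K^{-1/2},
\end{equation}
and $\sum_jK_j^{-1/2}<\infty$.

\emph{Step 3: two pathwise inequalities.} Write $\Delta_t=\check y(t)-\hat y^*(t)$ and $\Delta_t^\circ=\check y_{\Sp^\circ}(t)-\hat y^*(t)$. Sums in this step run over any initial segment of the epoch. Let $\Lambda_t:\Sp^\circ\to\mathbb R^p$ be the map $X\mapsto X\phi(t)$, and set
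\[
P_t=\frac TKI+\sum_{T<s\le t}\Lambda_s^*\Lambda_s,\qquad\Gamma_t=\Lambda_tP_{t-1}^{-1}\Lambda_t^* .
\]
By~\eqref{eq:small}, $\tr\Gamma_t=o(1)$. Since $\det(I+\Gamma_t)=\det P_t/\det P_{t-1}$,
\begin{equation}\label{eq:logdet}
\sum\tr\Gamma_t\le(1+o(1))\,d_j\log(1+j^2LKM)\le(1+\gamma)\,d_j\log M .
\end{equation}

Let $z_t=e(t)-\Delta_t^\circ$ be the prediction error of $\Sp^\circ$. Adding sample $t$ raises the minimum in~\eqref{eq:rls} by $z_t^\top(I+\Gamma_t)^{-1}z_t\ge\|z_t\|^2-z_t^\top\Gamma_tz_t$. The initial minimum is nonnegative, and the final minimum is at most the value at $G^\circ$. Hence
\[
\sum\|z_t\|^2\le\frac TK\|G^\circ-\tilde G\|^2+\sum\|e(t)+\beta_t\|^2+\sum z_t^\top\Gamma_tz_t .
\]
As $\|\Gamma_t\|=o(1)$, we have $z_t^\top\Gamma_tz_t\le(1+\gamma)e(t)^\top\Gamma_te(t)+\gamma\|\Delta_t^\circ\|^2$. Expanding the squares and using~\eqref{eq:beta},
\begin{equation}\label{eq:A}
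(1-\gamma)\sum\|\Delta_t^\circ\|^2\le K^{-1/2}+2\sum e(t)^\top(\Delta_t^\circ+\beta_t)+(1+\gamma)\sum e(t)^\top\Gamma_te(t).
\end{equation}

The weight of $\Sp^\circ$ never exceeds one, and $\log(1+x)\ge x-x^2$ for $|x|\le1/2$. Thus $\sum x_{\Sp^\circ}(t)\le\log(1/\pi_j)+\sum x_{\Sp^\circ}(t)^2$. Moreover,
\[
h\,x_{\Sp^\circ}(t)=(e(t)-\Delta_t)^\top(\Delta_t^\circ-\Delta_t)\ge e(t)^\top(\Delta_t^\circ-\Delta_t)+\tfrac12\big(\|\Delta_t\|^2-\|\Delta_t^\circ\|^2\big).
\]
Since $\|\Delta_t\|\le1$ by~\eqref{eq:small}, it follows that
\begin{equation}\label{eq:B}
\begin{aligned}
\sum\|\Delta_t\|^2\le{}&\sum\|\Delta_t^\circ\|^2+2h\log\frac1{\pi_j}+2\sum e(t)^\top(\Delta_t-\Delta_t^\circ)\\
&+\frac4h\sum(1+\|e(t)\|^2)\|\Delta_t-\Delta_t^\circ\|^2 .
\end{aligned}
\end{equation}

\emph{Step 4: summing the epochs.} Fix a small $\gamma$. Choose a deterministic $j_0$ so large that $\bigcap_{j\ge j_0}\mathcal E_j$ has probability at least $1-\delta/3$, and that all estimates for large $j$ or $N$, above and below, hold from epoch $j_0$ on. Let $T_{j_1}<N\le T_{j_1+1}$ with $j_1\ge j_0$. Let $\Sigma$, $\Sigma^\circ$ and $\Theta$ be the sums of $\|\Delta_t\|^2$, $\|\Delta_t^\circ\|^2$ and $\tr\Gamma_t$ over $T_{j_0}<t\le N$.

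Apply Lemma~\ref{lem:mart}, with failure probability $\delta/12$ each time, to the four predictable sequences
\[
\Delta_t^\circ+\beta_t,\qquad\Delta_t-\Delta_t^\circ,\qquad\Gamma_t,\qquad\|\Delta_t-\Delta_t^\circ\|^2I_p\qquad(t>T_{j_0}).
\]
We replace each matrix by zero when its trace exceeds one. This preserves predictability and changes nothing on $\bigcap_{j\ge j_0}\mathcal E_j$. Sum~\eqref{eq:A} and~\eqref{eq:B} over the epochs, and bound $1/h_j$ by $1/h_{j_0}\le\gamma$. With probability at least $1-2\delta/3$, for all such $N$,
\[
\Sigma^\circ\le(1+O(\gamma))\sigma^2\Theta+C,\qquad\Sigma\le\Sigma^\circ+O(\gamma)(\Sigma+\Sigma^\circ)+2\sum_{j=j_0}^{j_1}h_j\log\frac1{\pi_j}+C .
\]
Now insert~\eqref{eq:dj}, \eqref{eq:pij} and~\eqref{eq:logdet}. We have $\sum_jh_j/M_j<\infty$, and $(j/h_j+h_j)\log M_j=o(\log T_j)$ by~\eqref{eq:scales}. Therefore
\begin{equation}\label{eq:sum}
\Sigma\le(1+O(\gamma))\,\sigma^2\kappa\sum_{j=j_0}^{j_1}\chi(\omega_j)\log M_j+\gamma\log N\sum_{j=j_0}^{j_1}r_j+C .
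\end{equation}

In the first sum, the index $k$ contributes $\log(T_{j+1}/T_j)$ exactly when $T_js_k^2>1$. By telescoping, this sum is at most $\D(T_{j_1+1})\le\D(N^{1+\epsilon/2})$.

For the second sum, note that $r_j$ is at most the number of singular values in $I_j=(M_j^{-3}\omega_j,M_j^8\omega_j]$. If $I_i$ meets $I_j$ and $i<j$, then $T_j/T_i\le M_j^{22}$. Since $\log M_{j-23}/\log M_j\to1$, this forces $j-i\le22$ for large $j$. Also, all these intervals lie above $N^{-1/2-\epsilon/4}$. Hence $\sum_{j=j_0}^{j_1}r_j\le23n_N$, where $n_N=\chi(N^{-1/2-\epsilon/4})$.

The definition of $\D$ and the bound $s_1\le C$ give, for large $N$,
\[
\D(N^{1+\epsilon/2})\le2n_N\log N,\qquad\D(N^{1+\epsilon})\ge\D(N^{1+\epsilon/2})+\tfrac\epsilon2n_N\log N .
\]
For $\gamma$ small enough, \eqref{eq:sum} thus gives $\Sigma\le\sigma^2\kappa\D(N^{1+\epsilon})+C$.

It remains to treat $t\le T_{j_0}$. Comparing each regularized objective with its value at $X=0$ bounds $\|\tilde G\|$ and $\|\check G_\Sp(t)\|$ by $C\max_{1\le s\le T_{j_0}}\|\zeta(s)\|$. Assumption~\ref{as:1} and Markov's inequality then bound the cumulative regret up to $T_{j_0}$ by $C$, with probability at least $1-\delta/3$. This proves~\eqref{eq:upper}. Letting $\delta\downarrow0$ gives the almost sure statement.\qed

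\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
We use the epochs and the pilot $\tilde G$ of the full schedule. In Steps 1--3, assume that all $\bar s_k$ are positive. For $T=T_j$, put
\[
\ell=\#\{k:T^{1-\epsilon/2}\bar s_{2k}^2>1\}.
\]
Then $\ell\to\infty$ and $\ell\le c_1(\log T)^{1/\bar a}$ for large $j$, with $c_1$ depending only on $\bar c$ and $\bar a$. If $\bar a<1$, set $\theta=0$. If $\bar a=1$, fix $\theta\in(0,1]$ with $4(\kappa+2)c_1\theta\le\epsilon/4$.

\emph{Step 1: the distribution.} Let
\[
G(z)=\sum_{k\ge1}w_k\Big(\frac{R_k}{z-\lambda_k}+\frac{\bar R_k}{z-\bar\lambda_k}\Big),\qquad w_k=c_2\,\bar s_{2k}\,k^{-3},
\]
with the following independent parameters. The pole $\lambda_k$ has a uniform argument, and its modulus is uniform on $[e^{-2\theta_k},e^{-\theta_k}]$, where $\theta_k=\theta+1/k$. Its density is $O(k)$. The $\kappa-1$ entries in the first row and first column of $R_k\in\mathbb C^{p\times\tilde p}$ are uniform on $\{1\le|x|\le2\}$. The other entries are determined by requiring rank one, and their moduli are at most $4$.

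The $k$-th term has degree at most $2$, and its impulse response has $\ell^1$ norm $O(kw_k)$. For small $c_2>0$, the terms of index at least $k$ therefore have total $\ell^1$ norm at most $\min\{\bar s_{2k},1/2\}$. It follows that $s_{2k}(G)\le s_{2k-1}(G)\le\bar s_{2k}\le\bar s_{2k-1}$.

Splitting the series at $k=\sqrt i$ gives $\|G_i\|\le c\exp(-\theta i-i^{\bar a/2}/c)$ for a deterministic $c$. Since $\sum_i\|G_i\|\le1/2$, the stationary solution of~\eqref{eq:sys} is a linear process in $(u,e)$ with $\sum_i\|\Psi_i\|\le2$ and $\Phi\succeq\frac49\min\{1,\sigma^2\}I$. The constants in the proof of Lemma~\ref{lem:pe} depend only on these bounds and on the noise moments. This proves the first assertion.

\emph{Step 2: separation of the poles.} Let $\mathcal V$ be the modulus of the Vandermonde determinant of $\lambda_1,\bar\lambda_1,\dots,\lambda_\ell,\bar\lambda_\ell$. Then
\[
\log\mathcal V=\sum_{k\le\ell}\log|\lambda_k-\bar\lambda_k|+2\sum_{i<k\le\ell}\big(\log|\lambda_i-\lambda_k|+\log|\lambda_i-\bar\lambda_k|\big).
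\]
Condition on the moduli, which lie in $[e^{-4},1]$. Every logarithm has a bounded second moment, so the first sum is $O(\ell)$ in $L^2$. By Jensen's formula, each bracket has mean $2\log\max\{|\lambda_i|,|\lambda_k|\}\ge-4\theta_k$, even conditionally on either one of its two arguments. The brackets are thus uncorrelated. The second sum, including its factor $2$, has mean at least $-4\theta\ell^2-8\ell$ and variance $O(\ell^2)$. By Chebyshev's inequality and~\eqref{eq:pilot}, the event
\[
\mathcal A_j=\{\log\mathcal V\ge-4\theta\ell^2-j\ell\}\cap\{\|G-\tilde G\|_\infty\le K\omega\}
\]
fails with probability $O(j^{-2})$. Almost surely, it holds for all large $j$.

\emph{Step 3: a volume bound.} Fix a predictor. If it is randomized, condition on its seed. Let $\Pp$ be the joint law of $G$ and $(\zeta(t))_{t\le T}$. Define $\mathbb Q$ in the same way, except that $y(t)$ is drawn from $\mathcal N(\check y(t),\sigma^2I)$ for $1\le t\le T$. Under $\mathbb Q$, the data $\zeta(1),\dots,\zeta(T)$, and hence $\tilde G$, are independent of $G$. We claim that for large $j$,
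\begin{equation}\label{eq:vol}
\log\mathbb Q(\mathcal A_j)\le-\frac\kappa2\bar\D(T^{1-\epsilon/2})-\frac\epsilon4\ell\log T .
\end{equation}

Condition on $\tilde G$ and on the terms of $G$ with $k>\ell$. There remain $2\kappa\ell$ real parameters, with joint density at most $(O(\ell))^{\ell}$. Map them to the first $4\ell$ impulse response coefficients of the $(1,1)$ entry of $G$, and to the first $2\ell$ coefficients of each of the other $\kappa-2$ entries in the first row and column. On $\mathcal A_j$, the image lies in a fixed cube of side $2K\omega$ in $\mathbb R^{2\kappa\ell}$.

Treat each complex parameter and its conjugate as separate variables. The Jacobian matrix is then block triangular. The block of the $(1,1)$ entry is a column-scaled confluent Vandermonde matrix with double nodes. Its determinant has modulus $\mathcal V^4\prod_{k\le\ell}w_k^4|(R_k)_{11}|^2$. Each of the other $\kappa-2$ diagonal blocks is a column-scaled Vandermonde matrix, with determinant of modulus $\mathcal V\prod_{k\le\ell}w_k^2$. Passing to real coordinates multiplies the determinant by $2^{\kappa\ell}$. The real Jacobian is therefore at least
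\[
\mathcal V^{\kappa+2}\prod_{k\le\ell}w_k^{2\kappa}.
\]

Where $\mathcal V\ne0$, the map has at most $(2\ell)!$ preimages. Indeed, two complex measures with $2\ell$ atoms each and the same first $4\ell$ moments coincide, by invertibility of a Vandermonde matrix. The $(1,1)$ entry thus determines the poles and its own residues up to order. The other residues then solve nonsingular linear systems.

We now apply the change of variables formula. Since $\log\ell$, $\log K$ and $j$ are all $o(\log T)$, it gives
\[
\mathbb Q(\mathcal A_j)\le T^{o(\ell)}\,e^{4(\kappa+2)\theta\ell^2}\prod_{k\le\ell}(T\bar s_{2k}^2)^{-\kappa}.
\]
The middle factor is at most $T^{\epsilon\ell/4}$. Because $\bar s_{2k+1}\le\bar s_{2k}$,
\[
\sum_{k\le\ell}\log(T\bar s_{2k}^2)\ge\tfrac12\bar\D(T^{1-\epsilon/2})-\tfrac12\log_+(T\bar s_1^2)+\tfrac\epsilon2\ell\log T .
\]
As $\ell\to\infty$ and $\kappa\ge2$, this proves~\eqref{eq:vol}.

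\emph{Step 4: finite rank.} Suppose instead that exactly $\ell<\infty$ of the $\bar s_k$ are positive. Take $G=w\sum_{k\le\ell}R_k/(z-\lambda_k)$, with $\lambda_k$ uniform on $[0,1/2]$ and with the free entries of the rank-one matrices $R_k$ uniform on $[1,2]$. Choose $w>0$ so that always $\sum_i\|G_i\|\le\min\{\bar s_\ell,1/2\}$. The first assertion follows as before, with $a=1$.

Define $\mathcal A_j$ with $\theta=0$ and with the Vandermonde determinant of these $\ell$ poles. Since $\mathcal V>0$ almost surely, $\mathcal A_j$ again holds for all large $j$. Repeat Step 3 with $2\ell$ and $\ell$ coefficients in place of $4\ell$ and $2\ell$. The cube now has dimension $\kappa\ell$, and the Jacobian is at least $w^{\kappa\ell}\mathcal V^{\kappa+2}$. Hence $\mathbb Q(\mathcal A_j)\le T^{-\kappa\ell/2+o(1)}$. This implies~\eqref{eq:vol}, because $\bar\D(T^{1-\epsilon/2})=(1-\epsilon/2)\ell\log T+O(1)$ and $\kappa\ge2$.

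\emph{Step 5: from volume to regret.} With $\Delta_t=\check y(t)-\hat y^*(t)$, the log-likelihood ratio is
\[
Z_T=\log\frac{d\Pp}{d\mathbb Q}=\frac1{2\sigma^2}\sum_{t=1}^T\big(\|\Delta_t\|^2-2e(t)^\top\Delta_t\big).
\]
Let $x_j=\frac\kappa2\bar\D(T^{1-\epsilon/2})+\frac\epsilon8\ell\log T$. By~\eqref{eq:vol},
\[
\Pp(\mathcal A_j\cap\{Z_T\le x_j\})\le e^{x_j}\mathbb Q(\mathcal A_j)\le T_j^{-\epsilon/8},
\]
which is summable. By the Borel--Cantelli lemma, almost surely $Z_{T_j}>x_j$ for all large $j$.

Lemma~\ref{lem:mart}, applied conditionally on $G$, gives $2\sigma^2Z_T\le(1+\gamma)T\mathcal R_T+O(1)$ almost surely for each $\gamma>0$. Also $\bar\D(T^{1-\epsilon/2})=O(\ell\log T)$. For small $\gamma$, the second term of $x_j$ therefore absorbs both the factor $1+\gamma$ and the $O(1)$ term. We conclude that $T_j\mathcal R_{T_j}\ge\sigma^2\kappa\bar\D(T_j^{1-\epsilon/2})$ for all large $j$.

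Finally, let $T_j\le N<T_{j+1}$ with $j$ large. Then $N\mathcal R_N\ge T_j\mathcal R_{T_j}$, and $T_j^{1-\epsilon/2}\ge N^{1-\epsilon}$ by~\eqref{eq:scales}. This proves the second assertion.\qed

\begin{thebibliography}{99}
\bibitem{tsiamis} A. Tsiamis and G. J. Pappas, ``Online learning of the Kalman filter with logarithmic regret,'' \emph{IEEE Trans. Autom. Control}, 2023; arXiv:2002.05141.
\bibitem{ghai} U. Ghai, H. Lee, K. Singh, C. Zhang and Y. Zhang, ``No-regret prediction in marginally stable systems,'' \emph{COLT}, 2020.
\bibitem{slip} P. Rashidinejad, J. Jiao and S. Russell, ``SLIP: Learning to predict in unknown dynamical systems with long-term memory,'' \emph{NeurIPS}, 2020.
\bibitem{qian} J. Qian and Y. Zheng, ``Model-free online learning for the Kalman filter: Forgetting factor and logarithmic regret,'' arXiv:2505.08982, 2025.
\bibitem{ye} L. Ye, A. Zhang, M. Chi, B. Du and J. Hu, ``Online learning of Kalman filtering: From output to state estimation,'' arXiv:2603.27159, 2026.
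\bibitem{gz} A. Goldenshluger and A. Zeevi, ``Nonasymptotic bounds for autoregressive time series modeling,'' \emph{Ann. Statist.}, vol. 29, 2001.
\bibitem{wei} C. Z. Wei, ``Adaptive prediction by least squares predictors in stochastic regression models with applications to time series,'' \emph{Ann. Statist.}, vol. 15, 1987.
\bibitem{laiying} T. L. Lai and Z. Ying, ``Recursive identification and adaptive prediction in linear stochastic systems,'' \emph{SIAM J. Control Optim.}, vol. 29, 1991.
\bibitem{gerencser} L. Gerencs\'er, ``On Rissanen's predictive stochastic complexity for stationary ARMA processes,'' \emph{J. Statist. Plann. Inference}, vol. 41, 1994.
\bibitem{rissanen} J. Rissanen, ``Universal coding, information, prediction, and estimation,'' \emph{IEEE Trans. Inf. Theory}, vol. 30, 1984.
\bibitem{obf} P. S. C. Heuberger, P. M. J. Van den Hof and B. Wahlberg, Eds., \emph{Modelling and Identification with Rational Orthogonal Basis Functions}. Springer, 2005.
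\bibitem{source} J. Li, Y. Lu and Y. Mo, ``Regret analysis with almost sure convergence for OBF-ARX filter,'' arXiv:2409.05390, 2024.
\bibitem{sequel} J. Li, Y. Lu, Y. Mo and J. Chen, ``Identification with orthogonal basis functions: Convergence speed, asymptotic bias, and rate-optimal pole selection,'' arXiv:2512.21096, 2025.
\bibitem{tiels} K. Tiels and J. Schoukens, ``Wiener system identification with generalized orthonormal basis functions,'' \emph{Automatica}, 2014; arXiv:1612.04558.
\bibitem{wahlberg} B. Wahlberg, ``Model reductions of high-order estimated models: The asymptotic ML approach,'' \emph{Int. J. Control}, vol. 49, 1989.
\bibitem{sarkar} T. Sarkar, A. Rakhlin and M. A. Dahleh, ``Finite time LTI system identification,'' \emph{J. Mach. Learn. Res.}, vol. 22, 2021.
\bibitem{he} J. He, S. J. Qin and H. Hjalmarsson, ``Bridging the prediction error method and subspace identification: A weighted null space fitting method,'' arXiv:2510.02529, 2025.
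\bibitem{prod} N. Cesa-Bianchi, Y. Mansour and G. Stoltz, ``Improved second-order bounds for prediction with expert advice,'' \emph{Mach. Learn.}, vol. 66, 2007.
\bibitem{pernebo} L. Pernebo and L. M. Silverman, ``Model reduction via balanced state space representations,'' \emph{IEEE Trans. Autom. Control}, vol. 27, 1982.
\bibitem{hp} D. Hinrichsen and A. J. Pritchard, ``An improved error estimate for reduced-order models of discrete-time systems,'' \emph{IEEE Trans. Autom. Control}, vol. 35, 1990.
\bibitem{vbe} B. von Bahr and C.-G. Esseen, ``Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$,'' \emph{Ann. Math. Statist.}, vol. 36, 1965.
\end{thebibliography}
\end{document}
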